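# A cube-root lower bound for parallel black-box Newton-type methods in second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of linear algebra are needed to minimize a sum of $N$ Euclidean norms, a basic second-order cone program with $N$ cones. A method sees the constraint matrix $A$ only through linear systems. In one round it may solve any systems in which $A$ and $A^T$ occur at most $q$ times each, and all other work is free.

We prove that a deterministic method with exact solves needs $\Omega\big((N/\alpha^2)^{1/3}/\log(qN)\big)$ rounds to estimate the optimal value within a factor $\alpha\geqslant2$. The same bound, with $\log(qN/\delta)$ in the denominator, holds for randomized methods if the solver may commit a worst-case backward error $\delta$ in $A$.

The hard problems are strictly feasible and have condition number at most $N^2$. When $q$ and $1/\delta$ are polynomial in $N$, their dimension is quasi-polynomial. A known reweighting scheme, with $q=O(\log N)$ and a sufficiently small inverse-polynomial $\delta$, matches the bound up to a factor $O(\log^2N)$.

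*Keywords*: second-order cone programming, non-interior point algorithm, Newton system, sum of Euclidean norms, lower bound, parallel complexity

*MSC 2020*: 90C25, 90C51, 90C60, 65K05, 68Q17

## 1. Introduction

A second-order cone program (SOCP) asks for the minimum of a linear function over those points of an affine space that lie in a product of cones $\{(x_0;\bar x)\colon x_0\geqslant\|\bar x\|\}$. A classical special case is the minimization of a sum of Euclidean norms, which arises in facility location, network design and image restoration (see [1], [5], [21]). We write it as

$$
(\mathrm P)\qquad \min\Big\{\sum_{i=1}^N x_{i0}\colon\ \sum_{i=1}^N A_i\bar x_i=b,\ \ x_{i0}\geqslant\|\bar x_i\|\ \ (i=1,\dots,N)\Big\},\tag{1}
$$

where $A=(A_1,\dots,A_N)\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The dual problem is

$$
(\mathrm D)\qquad \max\{b^Ty\colon\ \|A_i^Ty\|\leqslant1\ \ (i=1,\dots,N)\}.\tag{2}
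$$

Here $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A semicolon stacks vectors, $P_S$ is the orthogonal projection onto $S$, and $\log$ is the natural logarithm.

For $N\geqslant2$, let $\mathcal C_N$ be the class of problems (1) with $N$ cones of arbitrary dimensions such that

$$
\|b\|=1,\qquad N^{-1}\|y\|\leqslant\|A^Ty\|\leqslant N\|y\|\quad\forall\,y\in\mathbb R^m.\tag{3}
$$

In this class (P) and (D) are strictly feasible. Their common optimal value $v(A)$ lies in $[N^{-1},N^{3/2}]$, because $b/N$ is feasible for (D) and every feasible $y$ has $\|y\|\leqslant N^{3/2}$.

Most algorithms for SOCP spend their time on linear systems. Interior point methods (IPMs) solve $O(\sqrt N\log(1/\varepsilon))$ of them, whatever the dimensions of the cones [15], [18]. Non-interior methods drop the requirement that the iterates stay inside the cones. They include smoothing Newton methods [12], for which a polynomial bound was obtained recently [7].

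Fang, He and Sun [11] write the optimality conditions as a projection equation and take full steps with one fixed coefficient matrix, in the manner of [13]. They give no rate of convergence and ask how the method can be improved. We ask how far any such improvement can go in the worst case.

For a fixed relative accuracy, problem (1) can be solved with $N^{1/3}$ linear systems, up to logarithmic factors. This was shown by Chin, Mądry, Miller and Peng [5], building on [6]; see also [4], [10].

The published lower bounds that we know are of three kinds. Some concern particular interior point schemes [2], [19]. Some allow only matrix-vector products [8], [14], [17]. Others concern local oracles for general convex functions, possibly queried in parallel [3], [4], [9], [16]. None of them applies to a method that chooses its linear systems freely.

We show that the exponent $1/3$ is optimal for such methods. The result has the following features.

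(i) The linear systems are arbitrary. No symmetry, monotonicity, sparsity or condition bound is assumed.

(ii) Parallelism does not help much. Even $2^{N^{o(1)}}$ systems per round leave a lower bound of $N^{1/3-o(1)}$ rounds.

(iii) The bound holds for deterministic methods with exact solves, and for randomized methods with a worst-case backward error. It is not proved for randomized methods with exact solves.

(iv) The hard problems belong to $\mathcal C_N$, but their dimension grows with the parallelism and with the precision of the solver. If both are polynomial in $N$, polynomial dimension suffices for the bound $N^{1/3-\varepsilon}$.

(v) The bound is nearly tight in both $N$ and the approximation factor $\alpha\in[2,\sqrt N]$.

Property (ii) depends on the cones having large dimension. A linear program with $N$ variables can be read completely in one round of $N$ matrix-vector products.

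The proof rests on one observation. A family of second-order cones can convert $h$ nearly orthogonal vectors of $\mathbb R^g$, where $g<h$, into $h$ orthogonal vectors with very little loss. A linear system cannot do this, because a linear map does not increase dimension.

Section 2 defines the model. Section 3 describes the hard problems and a solver that resists a given method. The lower bounds are proved in Section 4 and the matching upper bound in Section 5. Section 6 lists what remains open.

## 2. Formulation of the model

Put

$$
M(A)=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}.
$$

A *system with $p$ occurrences of $A$* is a square linear system

$$
H(A)u=r,\qquad H(A)=E+\sum_{j=1}^pF_jM(A)G_j.\tag{4}
$$

The size of $u$, the matrices $E,F_j,G_j$ and the vector $r$ are arbitrary.

**Definition 2.1.** A *Newton-type method of width $q$* is given $b$ and the sizes of the blocks $A_i$, but not their entries. In each *round* it submits a finite list of systems (4), with at most $q$ occurrences in total, and receives their answers. The list may depend in any way on earlier answers. At the end the method outputs a number $\hat v$, which is an *$\alpha$-estimate* if

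$$
\hat v\leqslant v(A)\leqslant\alpha\hat v.
$$

A *randomized* method may also use a random seed. Its rules are assumed measurable.

**Definition 2.2.** The *exact solver* answers (4) with $H(A)^{-1}r$, or reports that $H(A)$ is singular. A *$\delta$-accurate solver* gives, in each round, the exact answers for some matrix $\tilde A$ with $\|\tilde A-A\|_F\leqslant\delta$. This matrix may depend on $A$ and on the systems submitted so far.

Thus a $\delta$-accurate solver commits a backward error in $A$ only. The coefficients $E,F_j,G_j,r$ are treated exactly.

*Remark 2.1.* In standard form, (1) reads $\min\{c^Tx\colon\mathbf Ax=b,\ x\in\mathcal K\}$. Here $\mathcal K$ is the product of the cones, and $\mathbf A$ is obtained from $A$ by inserting zero columns at the positions $x_{i0}$. Hence a system involving $M(\mathbf A)$ has the form (4).

The matrix used in [11] is $I+M(\mathbf A)$. A product $M(A)w$ is obtained from the system $u_1=w$, $u_2=M(A)u_1$. The usual Newton systems of primal-dual IPMs, smoothing methods and semismooth Newton methods have one occurrence of $A$. Projections onto $\mathcal K$ cost nothing.

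The model also covers methods that stop on the residual of the optimality conditions. The residual used in [11] is

$$
\Phi(x,y,s)=\big(\mathbf Ax-b;\ c-\mathbf A^Ty-s;\ s-P_{\mathcal K}(s-x)\big).
$$

**Proposition 2.1.** *For a problem in $\mathcal C_N$, suppose that $\|\Phi(x,y,s)\|\leqslant\varepsilon:=N^{-4}/100$. Then $0.9\,b^Ty$ is a $2$-estimate.*

*Proof.* Write $v=v(A)$, and note that $N^{5/2}\varepsilon\leqslant v/100$. Put $s'=P_{\mathcal K}(s-x)$ and $x'=P_{\mathcal K}(x-s)$. Since $\mathcal K$ is self-dual, Moreau's decomposition gives $s'-x'=s-x$ and $\langle x',s'\rangle=0$. Hence $\|x'-x\|=\|s'-s\|\leqslant\varepsilon$, and

$$
\|\mathbf Ax'-b\|\leqslant2N\varepsilon,\qquad\|c-\mathbf A^Ty-s'\|\leqslant2\varepsilon.
$$

The $i$th block of $c-\mathbf A^Ty$ is $(1;-A_i^Ty)$, so $\|A_i^Ty\|\leqslant1+4\varepsilon$. Therefore $b^Ty\leqslant1.04v$ and $\|y\|\leqslant2N^{3/2}$.

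If $y^*$ solves (D), then

$$
c^Tx'\geqslant\langle y^*,\mathbf Ax'\rangle\geqslant v-2N^{5/2}\varepsilon\geqslant0.98v.
$$

Using $\|x'\|\leqslant\sqrt2\,c^Tx'$, we obtain

$$
b^Ty\geqslant\langle y,\mathbf Ax'\rangle-4N^{5/2}\varepsilon\geqslant(1-2\sqrt2\,\varepsilon)\,c^Tx'-0.04v\geqslant0.9v.
$$

The two bounds on $b^Ty$ prove the claim. □

## 3. Description of the hard problems

Let $T,\ell,g\geqslant1$ and $K\geqslant2$ be integers, and let $\alpha\geqslant2$. Put

$$
h=Kg,\qquad L=T(\ell+1)+1,\qquad a=2\alpha L,\qquad R=a\sqrt L.
$$

The parameters will be chosen in Section 4 so that the following holds.

**Assumption 3.1.** We have $g\geqslant a^2$, $a\geqslant2K$ and $T\ell h+T+2\leqslant N$. There are unit vectors $f_1,\dots,f_h\in\mathbb R^g$ with $|\langle f_i,f_j\rangle|\leqslant1/a$ for $i\neq j$.

Let $e_1,\dots,e_h$ be the standard basis of $\mathbb R^h$. For $0\leqslant k\leqslant\ell$ and a word $\omega\in\{1,\dots,h\}^\ell$, define

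$$
\mathcal V_k=(\mathbb R^h)^{\otimes k}\otimes(\mathbb R^g)^{\otimes(\ell-k)},\qquad
z_k(\omega)=e_{\omega_1}\otimes\dots\otimes e_{\omega_k}\otimes f_{\omega_{k+1}}\otimes\dots\otimes f_{\omega_\ell}\in\mathcal V_k.
$$

All these vectors have norm one. The vectors $z_0(\omega)$ lie in a space of dimension $g^\ell$, whereas the vectors $z_\ell(\omega)$ form an orthonormal basis of a space of dimension $K^\ell g^\ell$.

For $1\leqslant k\leqslant\ell$ and $1\leqslant j\leqslant h$, let $U_{kj}$ act on $\mathcal V_{k-1}$ by taking the inner product of the $k$th tensor factor with $f_j$. Let $V_{kj}$ act on $\mathcal V_k$ in the same way with $e_j$. The two maps have norm one and the same target space. If $w_k(\omega)$ is the unit vector obtained by deleting the $k$th factor of $z_k(\omega)$, then

$$
U_{kj}z_{k-1}(\omega)=\langle f_j,f_{\omega_k}\rangle w_k(\omega),\qquad V_{kj}z_k(\omega)=\langle e_j,e_{\omega_k}\rangle w_k(\omega).\tag{5}
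$$

For $j=\omega_k$ we also have

$$
U_{kj}^Tw_k(\omega)=z_{k-1}(\omega),\qquad V_{kj}^Tw_k(\omega)=z_k(\omega).\tag{6}
$$

A hard problem is specified by words $\Omega=(\omega^1,\dots,\omega^{T+1})$ and a bit $\sigma\in\{0,1\}$. Its dual variable $y$ consists of a scalar $y_{0,\ell}$ and of vectors $y_{t,k}\in\mathcal V_k$ for $1\leqslant t\leqslant T$ and $0\leqslant k\leqslant\ell$. Put

$$
\varphi_t=z_0(\omega^t),\qquad\psi_t=z_\ell(\omega^t),\qquad\psi_0=1.
$$

Problem (D) is to maximize $b^Ty=y_{0,\ell}$ subject to

$$
\|U_{kj}y_{t,k-1}-V_{kj}y_{t,k}\|\leqslant1\qquad(1\leqslant t\leqslant T,\ 1\leqslant k\leqslant\ell,\ 1\leqslant j\leqslant h),\tag{7}
$$

$$
\|\langle\psi_{t-1},y_{t-1,\ell}\rangle\varphi_t-y_{t,0}\|\leqslant1\qquad(1\leqslant t\leqslant T),\tag{8}
$$

$$
\|\sigma\langle\psi_T,y_{T,\ell}\rangle\varphi_{T+1}\|\leqslant1,\tag{9}
$$

$$
\|R^{-1}y\|\leqslant1.\tag{10}
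$$

These are $T\ell h+T+2$ constraints. We add one-column zero blocks to reach $N$ blocks, and denote the resulting matrix by $A(\Omega,\sigma)$.

**Lemma 3.1.** *Under Assumption 3.1 we have $R\leqslant N/2$ and $m,n\leqslant N^{\ell+2}$. The matrix $A=A(\Omega,\sigma)$ satisfies*

$$
\frac2N\|y\|\leqslant\|A^Ty\|\leqslant\frac N2\|y\|\quad\forall\,y.\tag{11}
$$

*Moreover,*

$$
v(A(\Omega,1))\leqslant L,\qquad v(A(\Omega,0))\geqslant2\alpha L.\tag{12}
$$

*Proof.* Since $3\leqslant L\leqslant3T\ell$, we have $N\geqslant2a^2\geqslant288$ and $R^2\leqslant3gT\ell\leqslant3N/2$. Thus $R\leqslant N/2$.

The block (10) gives the lower bound in (11). Each block has norm at most $\sqrt2$, so $\|A\|\leqslant\sqrt{2N}\leqslant N/2$. The bounds on the dimensions follow from $m\leqslant Lh^\ell$ and $n\leqslant T\ell h^\ell+(T+1)g^\ell+m+N$.

Let $\sigma=1$ and let $y$ be feasible. Put $p_{0,\ell}=y_{0,\ell}$ and $p_{t,k}=\langle z_k(\omega^t),y_{t,k}\rangle$. Take the inner product of the vector in (7), for $j=\omega^t_k$, with $w_k(\omega^t)$. By (6), this gives

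$$
p_{t,k-1}-p_{t,k}\leqslant1.
$$

In the same way, (8) gives $p_{t-1,\ell}-p_{t,0}\leqslant1$ and (9) gives $p_{T,\ell}\leqslant1$. The sum of these $L$ inequalities is $y_{0,\ell}\leqslant L$.

Now let $\sigma=0$. Take $y_{0,\ell}=a$ and $y_{t,k}=az_k(\omega^t)$. By (5), the left side of (7) is zero for $j=\omega^t_k$ and equals $a|\langle f_j,f_{\omega^t_k}\rangle|\leqslant1$ otherwise. The left sides of (8) and (9) vanish, and $\|y\|=R$. Hence $y$ is feasible, with value $a=2\alpha L$. □

From now on we regard $\psi_t$ as a vector of $\mathbb R^m$ supported on the position of $y_{t,\ell}$. Let $Z_t\subseteq\mathbb R^n$ be the coordinate subspace belonging to the $t$th constraint (8), or to (9) if $t=T+1$. It has dimension $g^\ell$, and we regard $\varphi_t$ as a vector of $Z_t$. Then

$$
A(\Omega,\sigma)=A^\circ+J_1+\dots+J_T+\sigma J_{T+1},\qquad J_t=\psi_{t-1}\varphi_t^T,\tag{13}
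$$

where $A^\circ$ does not depend on $(\Omega,\sigma)$.

The next procedure answers $T$ rounds and releases one term $J_t$ per round. Making each new rank-one term orthogonal to the earlier queries is a standard device for matrix-vector oracles [14], [17]. The additional difficulty here is that the solution of a linear system depends on the term that has just been released.

For subspaces $X_t\subseteq\mathbb R^n$, $Y_t\subseteq\mathbb R^m$ and a matrix $B_t$, write

$$
\Pi_t(W)=(I-P_{Y_t})W(I-P_{X_t}),\qquad\mathcal L_t=\{B_t+\Pi_t(W)\colon W\in\mathbb R^{m\times n}\}.
$$

**Algorithm 3.1** (A resisting solver).

*Step 0.* Choose $\zeta\in(0,1)$. Set $B_0:=A^\circ$, $X_0:=\{0\}$, $Y_0:=\{0\}$ and $t:=1$. Let $\pi_0$ be the constant polynomial $1$ on $\mathbb R^{m\times n}$.

*Step 1.* Receive the systems of round $t$. Declare singular those whose determinant vanishes identically on $\mathcal L_{t-1}$. Combine the others into one block diagonal system $H(\cdot)u=r$ of the form (4). Set $\pi_t:=\pi_{t-1}\det H$, where an empty system has determinant $1$.

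*Step 2.* Choose $B_t'\in\mathcal L_{t-1}$ with $\|B_t'-B_{t-1}\|_F\leqslant\zeta$ and $\pi_t(B_t')\neq0$.

*Step 3.* Set $B_t:=B_t'+\lambda_t\Pi_{t-1}(J_t)$, where $\lambda_t\in[1-\zeta,1]$ is such that $\pi_t(B_t)\neq0$.

*Step 4.* Return $u:=H(B_t)^{-1}r$. Write $G_ju=(x^j;y^j)$, and set

$$
X_t:=X_{t-1}+\operatorname{span}_j\{x^j\},\qquad Y_t:=Y_{t-1}+\operatorname{span}_j\{y^j\}.
$$

If $t<T$, increase $t$ by one and go to Step 1.

*Step 5.* Set $\tilde A(\Omega,\sigma):=B_T+\sigma\lambda_{T+1}\Pi_T(J_{T+1})$, where $\lambda_{T+1}\in[1-\zeta,1]$ is such that $\pi_T(\tilde A(\Omega,\sigma))\neq0$.

*Remark 3.1.* The choices are possible. By induction $\pi_{t-1}(B_{t-1})\neq0$, so $\pi_t$ is a product of nonzero polynomials on the affine space $\mathcal L_{t-1}$. It is therefore nonzero on a dense subset of that space. In Steps 3 and 5, the relevant polynomial in $\lambda$ is nonzero at $\lambda=0$, so it has finitely many roots.

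We make all choices by fixed measurable rules that use only the objects named in the step. Consequently:

- the systems of round $t$ and the matrix $B_t'$ depend on $\Omega$ only through $\omega^1,\dots,\omega^{t-1}$;
- $B_t$, $X_t$ and $Y_t$ depend on $\Omega$ only through $\omega^1,\dots,\omega^t$;
- no answer depends on $\sigma$.

## 4. Lower bounds

Let Assumption 3.1 hold. In the first two lemmas we fix a deterministic method of width $q$ and run it against Algorithm 3.1. A method that stops before round $T$ is extended by empty rounds.

**Lemma 4.1.** *The answers of Algorithm 3.1 in all $T$ rounds are the exact answers for the single matrix $\tilde A=\tilde A(\Omega,\sigma)$. Moreover,*

$$
\|\tilde A-A(\Omega,\sigma)\|_F\leqslant(2T+1)\zeta+S(\Omega),\qquad
S(\Omega):=\sum_{t=1}^T\big(\|P_{Y_t}\psi_t\|+\|P_{X_t}\varphi_{t+1}\|\big).\tag{14}
$$

*Proof.* We have $B_t\in\mathcal L_{t-1}$, and the spaces $X_t,Y_t$ increase with $t$. Hence $\mathcal L_t\subseteq\mathcal L_{t-1}$, and $\tilde A$ belongs to every $\mathcal L_t$. In particular, the systems declared singular are singular at $\tilde A$.

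Consider the combined system of round $t$. Since $\tilde A\in\mathcal L_t$, we have $\tilde Ax^j=B_tx^j$ and $\tilde A^Ty^j=B_t^Ty^j$. Thus $H(\tilde A)u=H(B_t)u=r$. The matrix $H(\tilde A)$ is nonsingular because $\det H$ divides $\pi_T$.

Steps 2, 3 and 5 introduce at most $2T+1$ perturbations of Frobenius norm at most $\zeta$. The remaining difference from (13) comes from the projections. We have $\Pi_0(J_1)=J_1$, and for $1\leqslant t\leqslant T$,

$$
J_{t+1}-\Pi_t(J_{t+1})=P_{Y_t}J_{t+1}+(I-P_{Y_t})J_{t+1}P_{X_t}.
$$

The Frobenius norm of this matrix is at most $\|P_{Y_t}\psi_t\|+\|P_{X_t}\varphi_{t+1}\|$. This proves (14). □

The next lemma is the main step. The answer in round $t$ may reveal the word $\omega^t$ completely, and yet it is typically almost orthogonal to $\psi_t$.

**Lemma 4.2.** *Let the words $\omega^1,\dots,\omega^{T+1}$ be independent and uniformly distributed. Then, for $1\leqslant t\leqslant T$,*

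$$
\mathbb E\|P_{Y_t}\psi_t\|^2\leqslant4q^2TK^{-\ell},\qquad\mathbb E\|P_{X_t}\varphi_{t+1}\|^2\leqslant qTK^{-\ell}.\tag{15}
$$

*Proof.* Condition on $\omega^1,\dots,\omega^{t-1}$. This fixes $H$, $r$, $B_t'$, $X_{t-1}$, $Y_{t-1}$ and $\psi_{t-1}$. Whatever $\omega^t$ is, the range of $M(\Pi_{t-1}(J_t))$ is contained in

$$
\mathcal W=\big((I-P_{X_{t-1}})Z_t\big)\times\operatorname{span}\{(I-P_{Y_{t-1}})\psi_{t-1}\}.
$$

This space is fixed by the conditioning and has dimension at most $g^\ell+1$.

Since $M(\cdot)$ is linear, the equation solved in Step 4 can be written as

$$
H(B_t')u=r-\lambda_t\sum_jF_jM(\Pi_{t-1}(J_t))G_ju.
$$

The matrix $H(B_t')$ is nonsingular, so $u$ belongs to

$$
\mathcal U=H(B_t')^{-1}\Big(\operatorname{span}\{r\}+\sum_jF_j\mathcal W\Big),\qquad\dim\mathcal U\leqslant1+q(g^\ell+1)\leqslant3qg^\ell.
$$

Let $\hat Y$ be the sum of $Y_{t-1}$ and the $y$-components of the spaces $G_j\mathcal U$. Then $Y_t\subseteq\hat Y$, the space $\hat Y$ does not depend on $\omega^t$, and

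$$
\dim\hat Y\leqslant qT+3q^2g^\ell\leqslant4q^2Tg^\ell.
$$

The vector $\psi_t$ is uniformly distributed over $h^\ell$ orthonormal vectors. Therefore

$$
\mathbb E\|P_{Y_t}\psi_t\|^2\leqslant\mathbb E\|P_{\hat Y}\psi_t\|^2\leqslant\frac{\operatorname{tr}P_{\hat Y}}{h^\ell}\leqslant4q^2TK^{-\ell}.
$$

For the second estimate, note that the Gram matrix of $f_1,\dots,f_h$ has norm at most $1+h/a$. Hence

$$
\Gamma:=\frac1h\sum_{j=1}^hf_jf_j^T\quad\text{satisfies}\quad\|\Gamma\|\leqslant\frac1h+\frac1a\leqslant\frac1K.
$$

The second moment matrix of $\varphi_{t+1}$ on $Z_{t+1}$ is $\Gamma^{\otimes\ell}$, whose norm is at most $K^{-\ell}$. The space $X_t$ is independent of $\omega^{t+1}$ and has dimension at most $qT$. This gives the second estimate. □

**Lemma 4.3.** *Suppose that Assumption 3.1 holds, that $0<\eta\leqslant1/(4N)$, and that*

$$
K^\ell\geqslant3600\,q^2N^3/\eta^2.\tag{16}
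$$

*Consider methods of width $q$ that use at most $T$ rounds.*

(a) *Every deterministic method, run with the exact solver, fails to return an $\alpha$-estimate on some problem in $\mathcal C_N$.*

(b) *For every randomized method there are a problem in $\mathcal C_N$ and an $\eta$-accurate solver for which it returns an $\alpha$-estimate with probability at most $0.6$.*

*In both cases $m,n\leqslant N^{\ell+2}$.*

*Proof.* Take $\zeta=\eta/(4T+2)$. For a fixed deterministic method, (15), (16) and the Cauchy–Schwarz inequality give

$$
\mathbb ES(\Omega)\leqslant3qT^{3/2}K^{-\ell/2}\leqslant\eta/20.
$$

By Markov's inequality and (14), with probability at least $0.9$ over $\Omega$,

$$
\|\tilde A(\Omega,\sigma)-A(\Omega,\sigma)\|_F\leqslant\eta\quad\text{for both values of }\sigma.\tag{17}
$$

(a) Fix $\Omega$ satisfying (17). By (11), both matrices $\tilde A=\tilde A(\Omega,\sigma)$ define problems in $\mathcal C_N$.

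For $A=A(\Omega,\sigma)$, the block (10) gives $\|y\|\leqslant R\max_i\|A_i^Ty\|$. Since $\eta R\leqslant1/8$,

$$
\frac78\max_i\|A_i^Ty\|\leqslant\max_i\|\tilde A_i^Ty\|\leqslant\frac98\max_i\|A_i^Ty\|\quad\forall\,y.
$$

Together with (12), this yields

$$
v(\tilde A(\Omega,0))\geqslant\frac{16}9\alpha L>\frac87\alpha L\geqslant\alpha\,v(\tilde A(\Omega,1)).
$$

Thus no number is an $\alpha$-estimate for both matrices. By Lemma 4.1 the method receives the same exact answers for both, so it fails on one of them.

(b) For the problem $A(\Omega,\sigma)$, define a solver as follows. It returns the answers of Algorithm 3.1 as long as they are permitted by Definition 2.2 with $\delta=\eta$. From the first round in which they are not, it answers exactly. This solver is $\eta$-accurate.

Choose $\Omega$ and $\sigma$ uniformly and independently, and fix the seed of the method. The output obtained against Algorithm 3.1 does not depend on $\sigma$. By (12), it is an $\alpha$-estimate for $A(\Omega,\sigma)$ with probability at most $1/2$.

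When (17) holds, Lemma 4.1 shows that our solver follows Algorithm 3.1 throughout. The probability of success is therefore at most $1/2+1/10$. Averaging over the seed, we find a pair $(\Omega,\sigma)$ for which the success probability is at most $0.6$. □

It remains to choose the parameters. The use of two mutually unbiased bases below is borrowed from conjugate coding [20].

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $N\geqslant2$, $q\geqslant1$, $\alpha\geqslant2$ and $0<\delta\leqslant1$, and let $T$ be an integer with*

$$
1\leqslant T\leqslant c_0\,\frac{(N/\alpha^2)^{1/3}}{\log(qN/\delta)}.\tag{18}
$$

(a) *Every deterministic Newton-type method of width $q$ with at most $T$ rounds, run with the exact solver, fails to return an $\alpha$-estimate on some problem in $\mathcal C_N$. In this part one may take $\delta=1$.*

(b) *For every randomized Newton-type method of width $q$ with at most $T$ rounds, there are a problem in $\mathcal C_N$ and a $\delta$-accurate solver for which it returns an $\alpha$-estimate with probability at most $0.6$.*

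*The problems have $m,n\leqslant N^{O(\log(qN/\delta))}$.*

*Proof.* Put

$$
\eta=\frac{\delta}{4N},\qquad K=2,\qquad\ell=\big\lceil\log_2(3600q^2N^3/\eta^2)\big\rceil=O(\log(qN/\delta)).
$$

Then (16) holds, and $a\geqslant12>2K$.

Let $g$ be the power of two in $[a^2,2a^2)$. As $f_1,\dots,f_{2g}$ take the standard basis of $\mathbb R^g$ together with the columns of the normalized Hadamard matrix of order $g$. Any two of these vectors have inner product $0$ or $\pm g^{-1/2}$, which is at most $1/a$ in absolute value.

Since $a\leqslant6\alpha T\ell$, we have $h<4a^2\leqslant144\alpha^2T^2\ell^2$. Hence

$$
T\ell h+T+2\leqslant147\alpha^2T^3\ell^3\leqslant N
$$

by (18), if $c_0$ is small enough. Thus Assumption 3.1 holds. An $\eta$-accurate solver is $\delta$-accurate, so Lemma 4.3 completes the proof. □

A slightly smaller exponent can be obtained in polynomial dimension.

**Theorem 4.2.** *Fix $0<\varepsilon<1/6$ and $C\geqslant1$. For all sufficiently large $N$, if $q\leqslant N^C$ and $N^{-C}\leqslant\delta\leqslant1$, then statements* (a) *and* (b) *of Theorem 4.1 hold with*

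$$
\alpha=2,\qquad T=\lfloor N^{1/3-\varepsilon}\rfloor,\qquad m,n\leqslant N^{O(C/\varepsilon)}.
$$

*Proof.* Take

$$
\eta=\frac{\delta}{4N},\qquad K=\lceil N^\varepsilon\rceil,\qquad\ell=\Big\lceil\frac{4C+6}{\varepsilon}\Big\rceil,\qquad g=\lceil6a^2\log N\rceil.
$$

For large $N$, condition (16) holds. The number $a$ has order $N^{1/3-\varepsilon}$, so $a\geqslant2K$, and

$$
T\ell h+T+2=O(N^{1-2\varepsilon}\log N)\leqslant N.
$$

Choose $f_1,\dots,f_h$ independently and uniformly from $\{\pm g^{-1/2}\}^g$. By Hoeffding's inequality, a given pair violates $|\langle f_i,f_j\rangle|\leqslant1/a$ with probability at most $2\exp(-g/(2a^2))\leqslant2N^{-3}$. There are fewer than $N^2/2$ pairs, so suitable vectors exist. Now apply Lemma 4.3. □

Proposition 2.1 gives the following consequence.

**Corollary 4.1.** *Theorem 4.1 with $\alpha=2$ and Theorem 4.2 remain true if the task is to output a point $(x,y,s)$ with $\|\Phi(x,y,s)\|\leqslant N^{-4}/100$.*

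## 5. A matching algorithm

The algorithm in this section is not new. It is the width reduction method of [5], [6], with the weight update of Ene and Vladu [10]. We include the analysis because tightness requires the dependence on $\alpha$ and stability under the errors of Definition 2.2.

Put

$$
\nu=\frac1{v(A)}=\min\big\{\max_i\|A_i^Ty\|\colon b^Ty=1\big\}\in[N^{-3/2},N].
$$

For positive weights $d=(d_1,\dots,d_N)$, let $D=\operatorname{diag}(d_1I,\dots,d_NI)$ and

$$
\mathcal E(d)=\min\Big\{\sum_id_i\|A_i^Ty\|^2\colon b^Ty=1\Big\}.
$$

The minimizer $y$ and the vectors $s_i=A_i^Ty$ are obtained from

$$
s=A^Ty,\qquad ADs=\theta b,\qquad b^Ty=1.\tag{19}
$$

This is a nonsingular system in $(y,s,\theta)$ with one occurrence of $A$.

**Algorithm 5.1** (Test of a threshold $\tau$).

*Step 0.* Set $\mu:=(N/\alpha^2)^{1/3}$ and $d:=(1,\dots,1)$.

*Step 1.* Submit (19). From the returned vectors $\tilde s_i$ compute $\gamma_i:=\|\tilde s_i\|/\tau-0.05$.

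*Step 2.* For every $i$ with $\gamma_i\geqslant0.6\alpha$, replace $d_i$ by $\gamma_i^2d_i$.

*Step 3.* If $\sum_id_i>10N$, reject $\tau$. Otherwise, if $\lceil60\mu\log(10N)\rceil$ iterations have been made, accept $\tau$. In all other cases go to Step 1.

**Lemma 5.1.** *There is an absolute constant $C_1$ such that the following holds for every problem in $\mathcal C_N$, every $\alpha\geqslant2$, every $\tau\geqslant N^{-3/2}$ and every $N^{-C_1}$-accurate solver. If $\tau$ is rejected, then $\nu\geqslant0.9\tau$. If $\tau$ is accepted, then $\nu\leqslant0.75\alpha\tau$.*

*Proof.* In Step 1 all weights lie in $[1,10N]$. With a matrix $B$ in place of $A$, the solution of (19) has

$$
s(B)=\frac{B^T(BDB^T)^{-1}b}{b^T(BDB^T)^{-1}b}.
$$

If $\|B-A\|\leqslant1/(2N)$, then $\|B\|\leqslant2N$ and the eigenvalues of $BDB^T$ lie in $[1/(4N^2),40N^3]$. The derivative of $s(B)$ is therefore bounded by a fixed power of $N$ on this ball. For $C_1$ large enough we get $\|\tilde s-s\|\leqslant0.05\tau$, and so

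$$
\gamma_i\leqslant\|s_i\|/\tau\leqslant\gamma_i+0.1.\tag{20}
$$

Consider one update $d\to d'$. Let $y'$ be any vector with $b^Ty'=1$, and put $s_i'=A_i^Ty'$. By (19), $\sum_id_i\langle s_i,s_i'\rangle=\theta=\mathcal E(d)$. Sum the inequalities

$$
d_i'\|s_i'\|^2\geqslant2d_i\langle s_i,s_i'\rangle-\frac{d_i^2}{d_i'}\|s_i\|^2
$$

and minimize over $y'$. Using (20), we obtain

$$
\mathcal E(d')-\mathcal E(d)\geqslant\sum_id_i\|s_i\|^2\Big(1-\frac{d_i}{d_i'}\Big)\geqslant\tau^2\sum_i(d_i'-d_i).
$$

Hence, at all times,

$$
\nu^2\sum_id_i\geqslant\mathcal E(d)\geqslant\tau^2\Big(\sum_id_i-N\Big).
$$

On rejection this gives $\nu^2\geqslant0.9\tau^2$, which proves the first claim.

Suppose that $\tau$ is accepted. Put $w=(\alpha N)^{1/3}$, so that $w>1.2$ and $N/w^2=w/\alpha=\mu$. Call an iteration *wide* if it updates an index with $\gamma_i>w$. Such an iteration raises $\sum_id_i$ by at least $w^2-1\geqslant0.3w^2$. The total increase is at most $9N$, so at most $30\mu$ iterations are wide. The number $k$ of the other iterations is thus at least $30\mu\log(10N)$.

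Each update multiplies a weight by at least $1.44$, so each index is updated at most $3\log(10N)$ times. Let $\bar y$ be the average of the exact minimizers over the $k$ iterations that are not wide. Then $b^T\bar y=1$, and by (20),

$$
\frac{\|A_i^T\bar y\|}{\tau}\leqslant0.6\alpha+0.1+\frac{3w\log(10N)}{k}\leqslant0.75\alpha
$$

for every $i$. This proves the second claim. □

**Theorem 5.1.** *Let $2\leqslant\alpha\leqslant\sqrt N$. There is a deterministic Newton-type method of width $O(\log N)$ that returns an $\alpha$-estimate in*

$$
O\big((N/\alpha^2)^{1/3}\log N\big)
$$

*rounds, for every problem in $\mathcal C_N$ and every $N^{-C_1}$-accurate solver.*

*Proof.* Run Algorithm 5.1 in parallel for $\tau_j=1.2^jN^{-3/2}$, $j=0,1,\dots$, up to the first value exceeding $2N$. By Lemma 5.1 the last threshold is accepted.

Let $\tau$ be the smallest accepted threshold. Either $\tau=\tau_0\leqslant\nu$, or $\tau/1.2$ is rejected. In both cases

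$$
0.75\tau\leqslant\nu\leqslant0.75\alpha\tau.
$$

Hence $\hat v=1/(0.75\alpha\tau)$ is an $\alpha$-estimate. □

## 6. Final remarks

Suppose that the width is at most polynomial in $N$ and at least the $O(\log N)$ used in Theorem 5.1. Then Theorems 4.1 and 5.1 determine the number of rounds needed for an $\alpha$-estimate on $\mathcal C_N$, for $2\leqslant\alpha\leqslant\sqrt N$, up to a factor $O(\log^2N)$. This holds for deterministic methods with exact solves. It also holds for randomized methods with $N^{-C}$-accurate solvers, for every fixed $C\geqslant C_1$. In these settings, no choice of coefficient matrices, smoothing functions or step lengths leads to an iteration count that is polylogarithmic in $N$ and independent of the dimension.

Some growth of the dimension is unavoidable, since a method of width $q\geqslant m$ reads the matrix in one round. The dimension in our construction also grows with $1/\delta$. We therefore make no claim about randomized methods whose solver error is an arbitrary inverse power of the dimension.

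The backward error is essential to the randomized proof, because one exact product with a generic vector reveals $\sigma$ in (13). The complexity of randomized methods with exact solves remains open.

For general SOCPs at high accuracy, our lower bound leaves a gap between $N^{1/3}$ and the factor $\sqrt N$ of IPMs. We do not know whether polynomial width allows a method to close it.
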